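\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Sharp Storage Bounds for Finite Alphabet Logistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much storage a logistic network needs when its inputs take values in finite sets.
We assume only that the convex hull of the controlled flows contains the uncontrolled ones,
which is necessary for bounded inventories.
For any $k$ chosen nodes, we construct a robustly control invariant polytope
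whose width at each of them is at most twice the demand range plus $2k$ batches,
however large the rest of the network is.
We prove that neither coefficient can be lowered by any control law or any bounded invariant set,
even when the inclusion is strict.
The extremal networks have one additional node, binary alphabets, and a number of processes exponential in $k$.
If all $n$ nodes are chosen, the worst case number of batches lies between $2n-2$ and $2n$.
We also show that the corresponding radius of $k$ batches is optimal for every norm on $\R^k$.
Finally, we give three node networks in which every invariant hyperbox needs
more storage than our polytope by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

A logistic network holds inventory for two reasons:
Demand is not known when decisions are made, and goods move in batches that do not match the demand.
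The first effect is well understood.
With analog controls, inventories can be kept bounded exactly when every demand can be met by an admissible flow,
and a node then needs no more storage than the range of its own demand \cite{BRU}.
This paper concerns the second effect.

Tarraf and Bauso \cite{TB} studied networks whose controls and disturbances belong to finite alphabets.
They proved that a robustly control invariant hyperbox exists exactly when each of the $2^n$ orthants
has a control that moves the state in a direction of that orthant for all disturbances.
Under this \emph{orthant condition} they obtain storage $2L_i$ at node $i$,
where $L_i$ is the largest one step change at that node under the $2^n$ selected controls.
They also showed that the orthant condition implies the convex hull version of the analog condition,
with a converse for $n=1$, and they left the size of the smallest hyperbox for future work.
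Tight bounds for a single node appear in \cite{TBscalar}.

Related questions arise in rounding and in convex geometry.
Error diffusion tracks points of a polytope by its vertices with bounded accumulated error \cite{Adler},
and its minimal invariant sets are studied in \cite{BBL}.
Minkowski sum identities for polytopes \cite{AFS} yield explicit invariant sets,
which in our setting scale with the total capacity of the processes incident to a node.
In balancing games with finitely many nonparallel vectors,
the space required is that of the whole zonotope they generate, and it can be exponential in the dimension \cite{Barany,BL}.
When the sequence to be rounded is known in advance, the error is at most linear in the dimension in every norm \cite{BG},
and a recent preprint obtains the square root of the dimension in the Euclidean norm \cite{OAI}.
To our knowledge, the worst case storage of a finite alphabet network with several nodes has not been determined.

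In this paper, we determine how far the storage guarantee of \cite{TB} can be improved
if the invariant set has to fit inside a hyperbox but need not fill it.
Let $\Delta_i$ be the range of the demand at node $i$, and $\beta_i$ the largest batch entering or leaving it.
We present three main results.
First, the orthant condition can be replaced by the hull condition,
and any $k$ chosen nodes can then be operated with storage $2\Delta_i+2k\beta_i$, the other inventories remaining bounded.
Second, this bound is asymptotically attained for every $k$ by explicit networks with $k+1$ nodes and exponentially many processes.
Third, the linear growth in $k$ and its constant persist when storage and batches are measured in any norm.

The lower bounds are the main contribution.
Unlike the player in a balancing game, the operator may answer an order for one process by running others,
which reduces the storage from exponential to linear.
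We show that an arbitrarily small economy of scale in one shared resource prevents any further reduction.

{\it Organization:} Section \ref{Sec:Problem} sets up the problem and Section \ref{Sec:Main} states the results,
which are proved in Section \ref{Sec:Derivation}.
Section \ref{Sec:Discussion} relates them to earlier work,
Section \ref{Sec:Examples} contains two examples,
and Section \ref{Sec:Conclusions} lists what remains open.

{\it Notation:} We write $[x]_i$ for the $i^{th}$ entry of a vector, $e_i$ for the $i^{th}$ unit vector,
and $\hull$ and $\inte$ for convex hull and interior.
Sums of sets are Minkowski sums, and a polytope is the convex hull of a finite set.
The width of a bounded nonempty set $X$ along axis $i$ is
$S_i(X)=\sup_{x\in X}[x]_i-\inf_{x\in X}[x]_i$.
Given a norm, its radius is $\rad(X)=\inf_c\sup_{x\in X}\|x-c\|$.

\section{Problem Setup}
\label{Sec:Problem}

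\subsection{Problem Statement}

As in \cite{TB}, a \emph{network} with $n$ nodes and $m$ processes is a system
\begin{equation}
\label{Eq:Dynamics}
x(t+1)=x(t)+Bu(t)-Dw(t),\qquad x(t)\in\R^n,\quad u(t)\in\U^m,\quad w(t)\in\W^p .
\end{equation}
Here $B$ and $D$ are integer matrices, and $\U=\{a_1<\dots<a_r\}$, $r\ge2$, and $\W$ are finite nonempty sets of integers.
The control $u(t)$ is chosen before $w(t)$ is revealed.

\begin{definition}
A nonempty set $X\subset\R^n$ is robustly control invariant (briefly, invariant) if for each $x\in X$
there is a $u\in\U^m$ with $x+Bu-D\W^p\subseteq X$.
It is robustly globally attractive (briefly, attractive) if some state feedback law brings every initial state
into $X$ in finite time, for every disturbance sequence.
\end{definition}

Let $b_1,\dots,b_m$ be the columns of $B$, let $g=\max_l(a_{l+1}-a_l)$, and put
\[
P=\hull(B\U^m)=B[a_1,a_r]^m,\qquad Z=\hull(D\W^p).
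\]
The \emph{demand range} and the \emph{batch size} at node $i$ are
\[
\Delta_i=S_i(Z),\qquad \beta_i=g\max_j|B_{ij}| .
\]
We use the hull condition and its strict version:
\begin{align}
Z&\subseteq P, \label{Eq:Hull}\\
Z&\subseteq \inte P. \label{Eq:Strict}
\end{align}
No bounded invariant set exists without (\ref{Eq:Hull}).
Indeed, if $Dw\notin P$, repeating $w$ drives a separating linear functional of the state to infinity.

Fix a set $I$ of $k\ge1$ nodes, and let $\pi:\R^n\to\R^k$ be the projection on these coordinates.

\smallskip
{\bf Question 1:} Given (\ref{Eq:Hull}), how small can the widths $S_i(X)$, $i\in I$, of a bounded invariant set
be guaranteed to be, in terms of $\Delta_i$ and $\beta_i$?

\smallskip
{\bf Question 2:} Is the guarantee better under (\ref{Eq:Strict}), or when $\pi X$ is measured in another norm?

\subsection{Relevance of the Problem Statement}

Translates of invariant sets are invariant.
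Hence warehouses of capacities $S_i(X)$ suffice to run the network without shortage or overflow.
Conversely, fix an initial state and a causal controller, possibly with memory.
The set of states reached under all disturbance sequences is invariant.
A lower bound for all bounded invariant sets therefore applies to every controller that keeps the state uniformly bounded.

The set $I$ consists of the nodes where space is scarce.
The others, such as cash or a bulk raw material, must stay bounded but may be given large buffers.
The choice $I=\{1,\dots,n\}$ is allowed.

\section{Main Results}
\label{Sec:Main}

The first result gives a guarantee that depends on neither $m$ nor $n$.

\begin{theorem}
\label{Thm:Upper}
If (\ref{Eq:Hull}) holds, then for every set $I$ of $k$ nodes there is an invariant polytope $X$ with
\begin{equation}
\label{Eq:Upper}
S_i(X)\le 2\Delta_i+2k\beta_i\qquad\text{for all } i\in I .
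\end{equation}
If (\ref{Eq:Strict}) holds, then for every $\epsilon>0$ there is an invariant and attractive polytope
satisfying (\ref{Eq:Upper}) with $\epsilon$ added to the right hand side.
\end{theorem}

The second shows that this guarantee is attained, up to a term independent of the batch size.

\begin{theorem}
\label{Thm:Lower}
Let $k\ge1$, $h\ge0$ and $N\ge2$ be integers.
There is a network satisfying (\ref{Eq:Strict}), with $n=k+1$, $m=3^k+kh+1$, $\U=\{0,N\}$, $\W=\{0,1\}$ and
\[
\beta_i=N,\qquad \Delta_i=\Delta:=hN+2\cdot3^{k-1}\qquad(i=1,\dots,k),
\]
in which every bounded invariant set $X$ satisfies
\begin{equation}
\label{Eq:Lower}
\frac1k\sum_{i=1}^kS_i(X)\ \ge\ 2\Delta+2kN-\big(2\cdot3^{k-1}+2k+h\big).
\end{equation}
\end{theorem}

\begin{remark}
Suppose that, for a given $k$, the right hand side of (\ref{Eq:Upper}) could always be replaced by $A\Delta_i+C\beta_i$.
Letting $N\to\infty$ in (\ref{Eq:Lower}) gives $Ah+C\ge2h+2k$ for all $h\ge0$.
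Hence $C\ge2k$ and $A\ge2$, so neither coefficient can be lowered even by raising the other.
\end{remark}

\begin{remark}
Let $C_n$ be the infimum of the constants $C$ such that every $n$ node network satisfying (\ref{Eq:Hull})
has an invariant set with $S_i(X)\le2\Delta_i+C\beta_i$ at all nodes.
For $n\ge 2$, Theorem \ref{Thm:Upper} with $k=n$ and Theorem \ref{Thm:Lower} with $k=n-1$ give
$2n-2\le C_n\le2n$.
We do not close this gap.
\end{remark}

The third result treats arbitrary norms.

\begin{theorem}
\label{Thm:Norm}
Fix a norm on $\R^k$, and put $\rho=\rad(\pi Z)$ and $\beta=g\max_j\|\pi b_j\|$.
\begin{enumerate}
\item[(a)] If (\ref{Eq:Hull}) holds, there is an invariant polytope $X$ with $\rad(\pi X)\le2\rho+k\beta$.
\item[(b)] For every $\epsilon>0$ there is a network satisfying (\ref{Eq:Strict}),
with $k+1$ nodes, $I=\{1,\dots,k\}$, binary alphabets, $\beta>0$ and $\rho\le\epsilon\beta$,
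in which every bounded invariant set has $\rad(\pi X)\ge(k-\epsilon)\beta$.
\end{enumerate}
\end{theorem}

The number of processes in (b) depends on the norm and on $\epsilon$.

\section{Derivation of the Main Results}
\label{Sec:Derivation}

\subsection{Construction of an Invariant Polytope}

Our control law rounds the midpoint of the old backlog and the new demand, which halves all earlier rounding errors at each step.
The rounding uses linear dependencies, as in \cite{BG}.
Its effect on the nodes outside $I$ is recorded in finitely many bounded counters.

\begin{lemma}
\label{Lemma:Upper}
Let $Z'\subseteq P$ be a nonempty polytope, and let $K=\hull\{\pm\pi b_1,\dots,\pm\pi b_m\}$.
There is a nonempty polytope $X$ with
\begin{equation}
\label{Eq:Shape}
\pi X\subseteq-2\pi Z'+kgK
\end{equation}
such that each $x\in X$ has a control $u\in\U^m$ with $x+Bu-Z'\subseteq X$.
\end{lemma}

\begin{proof}
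For every set $J\subseteq\{1,\dots,m\}$ of size $k+1$, fix a vector $\xi_J\in\R^m$ supported in $J$
with $\pi B\xi_J=0$ and $\|\xi_J\|_\infty=1$.
(If $m\le k$ there are no such sets.)
Define the polytopes
\[
Y_0=\{y\in P \mid \pi y\in\pi Z'+kgK\},\qquad
Y=Y_0+\sum_J[-2g,2g]\,B\xi_J,\qquad X=-(Y+Z').
\]
They are nonempty because $Z'\subseteq Y_0$, and (\ref{Eq:Shape}) holds because $\pi B\xi_J=0$.
It suffices to find, for each $x\in X$, a control $u$ with $-x-Bu\in Y$.

Write $-x=y_0+z+\sum_J\lambda_JB\xi_J$ with $y_0\in Y_0$, $z\in Z'$ and $|\lambda_J|\le2g$.
Since $P$ is convex, $(y_0+z)/2=B\gamma$ for some $\gamma\in[a_1,a_r]^m$. Then
\begin{equation}
\label{Eq:Rep}
-x=2B\gamma+\sum_J\lambda_JB\xi_J,\qquad \pi B\gamma\in\pi Z'+\tfrac{kg}{2}K .
\end{equation}

Suppose that more than $k$ entries of $\gamma$ lie outside $\U$, and let $J$ index $k+1$ of them.
Put $\sigma=1$ if $\lambda_J\ge0$ and $\sigma=-1$ otherwise.
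Let $t>0$ be least such that an entry of $\gamma+\sigma t\xi_J$ indexed by $J$ lies in $\U$.
Since $\|\xi_J\|_\infty=1$, we have $t\le g$.
Replace $\gamma$ by $\gamma+\sigma t\xi_J$ and $\lambda_J$ by $\lambda_J-2\sigma t$.
This preserves (\ref{Eq:Rep}), the bound $|\lambda_J|\le2g$ and the inclusion $\gamma\in[a_1,a_r]^m$,
and it increases the number of entries in $\U$.
We may therefore assume that at most $k$ entries of $\gamma$ lie outside $\U$.

Obtain $u$ by rounding each entry of $\gamma$ to a nearest letter.
Reflecting the nearer endpoint of an interval about a point of that interval gives a point of the interval.
Hence $2\gamma-u\in[a_1,a_r]^m$, and $y_0':=B(2\gamma-u)\in P$.
The vector $\gamma-u$ has at most $k$ nonzero entries, each of magnitude at most $g/2$, so
\[
\pi y_0'=\pi B\gamma+\pi B(\gamma-u)\in\pi Z'+\tfrac{kg}{2}K+\tfrac{kg}{2}K .
\]
Thus $y_0'\in Y_0$, and $-x-Bu=y_0'+\sum_J\lambda_JB\xi_J\in Y$.
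\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Apply Lemma \ref{Lemma:Upper} with $Z'=Z$.
The width of $gK$ at node $i$ is $2\beta_i$, so (\ref{Eq:Shape}) gives (\ref{Eq:Upper}).

Under (\ref{Eq:Strict}), take instead $Z'=Z+[-\eta,\eta]^n$, with $0<\eta\le\epsilon/4$ so small that $Z'\subseteq P$.
The resulting $X$ is invariant and has the required widths.
For $x\notin X$, let $x_0$ be a nearest point of $X$ in the maximum norm, and put
$d=x-x_0$ and $d'=\min\{1,\eta/\|d\|_\infty\}\,d$.
Apply the control $u$ that the lemma assigns to $x_0$. Then
\[
x+Bu-Dw=\big(x_0+Bu-(Dw-d')\big)+(d-d'),
\]
and the first term lies in $X$ because $Dw-d'\in Z'$.
At each step the distance to $X$ therefore drops by at least $\eta$ or becomes zero.
\end{proof}

\subsection{Networks with a Shared Resource}

From now on $n=k+1$, and $\pi$ deletes the last coordinate.
A \emph{priced network} is specified by an integer $N\ge2$ and by columns
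$b_j=(v_j,c_j)\in\ZZ^k\times\ZZ$, each labeled \emph{regular} or \emph{bulk}.
We think of $v_j$ as a bundle of goods and of $c_j$ as its cost in a shared resource.
The alphabets are $\U=\{0,N\}$ and $\W=\{0,1\}$.
The matrix $B$ has the columns $b_j$.
The matrix $D$ has the same columns, and one more column $(N-1)b_j$ for each bulk $j$.
The disturbances are thus the vectors $Dw=\sum_j\omega_jb_j$ with
\[
\omega_j\in\{0,1\}\ \text{ for regular } j,\qquad \omega_j\in\{0,1,N-1,N\}\ \text{ for bulk } j .
\]

A priced network satisfies (\ref{Eq:Hull}).
To obtain (\ref{Eq:Strict}) we use its \emph{$M$-relaxation}, for a positive integer $M$:
Multiply the last rows of $B$ and $D$ by $M$, and append the columns $e_n$ and $-e_n$ to $B$.
This does not change the demand ranges or batch sizes of the first $k$ nodes.

\begin{definition}
A backlog set of a priced network is a nonempty set $Y\subset\ZZ^n$ such that $\pi Y$ is finite,
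the last coordinate is bounded below on $Y$, and
\begin{equation}
\label{Eq:Closed}
\text{for all } y\in Y \text{ and } w\in\W^p \text{ there is } u\in\U^m \text{ with } y+Dw-Bu\in Y .
\end{equation}
\end{definition}

\begin{lemma}
\label{Lemma:Backlog}
Consider a priced network.
\begin{enumerate}
\item[(a)] For every bounded invariant set $X$ there is a backlog set $Y$ such that
\begin{equation}
\label{Eq:Fit}
\pi Y+\pi D\W^p\ \text{ is contained in a translate of } -\pi X .
\end{equation}
\item[(b)] Let $M>N(\Lambda+1)^k$, and let $X$ be a bounded invariant set of the $M$-relaxation with $S_i(X)\le\Lambda$ for $i\le k$.
Then the original priced network has a backlog set satisfying (\ref{Eq:Fit}).
\item[(c)] If the origin is interior to the convex hull of the regular $v_j$, every $M$-relaxation satisfies (\ref{Eq:Strict}).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{y\mid -y-D\W^p\subseteq X\}$ is bounded.
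It contains $-(x+Bu)$ whenever $x\in X$ and $u$ keeps $x$ in $X$.
Hence it is nonempty, and taking $x=-y-Dw$ shows that it satisfies (\ref{Eq:Closed}).
All increments are integer vectors.
We may therefore intersect this set with a coset of $\ZZ^n$ that it meets, and translate the result into $\ZZ^n$.
This gives a finite set satisfying (\ref{Eq:Closed}) and (\ref{Eq:Fit}).

(b) The argument in (a) applies to any network.
For the relaxation it gives a finite set $\widetilde Y\subset\ZZ^n$ satisfying (\ref{Eq:Fit}),
and $Q=\pi\widetilde Y$ has at most $(\Lambda+1)^k$ points.
For $q\in Q$ let $\phi(q)$ be the least last coordinate of a point of $\widetilde Y$ over $q$.
For each $q$ and $w$, choose a control of the relaxation as in (\ref{Eq:Closed}) for the point $(q,\phi(q))$,
and let $u$ be its part on the original columns.
With $B$ and $D$ denoting the original matrices, draw an arc from $q$ to $q'=q+\pi(Dw-Bu)\in Q$,
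with integer weight $\tau=[Dw-Bu]_n$.
The two appended columns change the last coordinate by at most $N$, so
\[
\phi(q')\le\phi(q)+M\tau+N .
\]
Summing along a simple cycle shows that its weight is at least $-N|Q|/M>-1$, and hence nonnegative.
Every walk decomposes into simple cycles and one simple path, so the weights of all walks have a common lower bound.
Let $Y$ consist of the pairs $(q,\tau)$ such that some walk, possibly empty, ends at $q$ and has weight $\tau$.
Extending walks by one arc verifies (\ref{Eq:Closed}), and $\pi Y=Q$.

(c) Let $\ell$ be a nonzero linear functional.
In the relaxation, $\max_P\ell-\max_Z\ell$ equals
\[
N|\ell(e_n)|+(N-1)\sum_{j\text{ regular}}\max\{0,\ell(v_j,Mc_j)\}.
\]
If $\ell(e_n)\neq0$ the first term is positive. Otherwise the second is positive by hypothesis.
\end{proof}

We study a backlog set $Y$ through its faces.
For $\nu\in\R^k$ let $\ell_\nu(y)=\nu\cdot\pi y-[y]_n$.
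By the definition of a backlog set, $\ell_\nu$ attains its maximum on $Y$.
Let $F(\nu)\subseteq\pi Y$ be the projection of the set of maximizers.
Adding the two inequalities that express maximality gives
\begin{equation}
\label{Eq:Monotone}
(\nu-\nu')\cdot(q-q')\ge0\qquad\text{for all } q\in F(\nu),\ q'\in F(\nu').
\end{equation}
Call process $j$ \emph{tight} for $\nu$ if $\nu\cdot v_j=c_j$.
Call $\nu$ \emph{basic} if $\nu\cdot v_j\le c_j$ for all regular $j$,
exactly $k$ processes are tight, and their vectors $v_j$ form a basis of $\R^k$.

\begin{lemma}
\label{Lemma:Face}
Let $\nu$ be basic with tight set $J$, and let $\alpha_j$, $j\in J$, be the coordinate functionals of the basis $(v_j)_{j\in J}$.
There is a point $q^*\in F(\nu)$ with
\[
\alpha_j(q^*)\ge\min_{F(\nu)}\alpha_j+N-1\qquad\text{for all } j\in J .
\]
\end{lemma}

\begin{proof}
Let $y$ maximize $\ell_\nu$ on $Y$, and let $j\in J$.
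Choose $\omega_j=1$, choose $\omega_l=N$ for every $l$ with $\ell_\nu(b_l)>0$, and choose $\omega_l=0$ otherwise.
This is an admissible disturbance, since every $l$ with $\ell_\nu(b_l)>0$ is bulk.
By (\ref{Eq:Closed}), $y'=y+\sum_l(\omega_l-[u]_l)b_l\in Y$ for some $u\in\{0,N\}^m$.
Every term of
\[
\ell_\nu(y')-\ell_\nu(y)=\sum_l(\omega_l-[u]_l)\,\ell_\nu(b_l)
\]
is nonnegative, so by maximality all of them vanish.
Thus $y'$ is a maximizer and $[u]_l=\omega_l$ for $l\notin J$.
Writing $\alpha=(\alpha_l)_{l\in J}$, we obtain $\alpha(\pi y')\in\alpha(\pi y)+e_j+N\ZZ^J$.

Fix $q_0\in F(\nu)$, and let $F'$ consist of the $q\in F(\nu)$ with $\alpha(q)\in\alpha(q_0)+\ZZ^J$.
Repeating the step above shows that $\alpha(F')$ meets every class of $\alpha(q_0)+\ZZ^J$ modulo $N\ZZ^J$.
Hence there is a $q^*\in F'$ for which each of the nonnegative integers $\alpha_j(q^*)-\min_{F'}\alpha_j$
is congruent to $N-1$ modulo $N$.
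Each is then at least $N-1$, and $\min_{F'}\alpha_j\ge\min_{F(\nu)}\alpha_j$.
\end{proof}

\subsection{The Lower Bound at Individual Nodes}

Fix integers $\delta_1>\dots>\delta_k>h\ge0$, and consider the priced network with the following columns.
\begin{itemize}
\item For each nonzero $v\in\{-1,0,1\}^k$ with $s$ nonzero entries, a regular column $(v,\ \delta_1+\dots+\delta_s)$.
\item For each $i\in\{1,\dots,k\}$ and $c\in\{1,\dots,h\}$, a bulk column $(e_i,c)$.
\end{itemize}
Each further item in a bundle thus costs less than the one before.

\begin{lemma}
\label{Lemma:Cube}
Every backlog set of this network satisfies $\frac1k\sum_{i=1}^kS_i(Y)\ge(2k+h)(N-1)$.
\end{lemma}

\begin{proof}
A \emph{frame} is an ordered list $\sigma=(f_1,\dots,f_k)$ of vectors $\pm e_i$ that uses each axis once.
Put $\nu_\sigma=\sum_s\delta_sf_s$.
If $v\in\{-1,0,1\}^k$ has $s$ nonzero entries, then $\nu_\sigma\cdot v\le\delta_1+\dots+\delta_s$,
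with equality exactly when $v=f_1+\dots+f_s$.
No bulk process is tight, since all entries of $\nu_\sigma$ exceed $h$ in magnitude.
So $\nu_\sigma$ is basic, with coordinate functionals
\[
\alpha_s(q)=(f_s-f_{s+1})\cdot q\quad(s<k),\qquad\alpha_k(q)=f_k\cdot q .
\]
Their sum is $f_1\cdot q$.
With $\mu_s(\sigma)=\min_{F(\nu_\sigma)}\alpha_s$, Lemma \ref{Lemma:Face} gives
\begin{equation}
\label{Eq:Frame}
\max_{q\in\pi Y}f_1\cdot q\ \ge\ k(N-1)+\sum_{s=1}^k\mu_s(\sigma).
\end{equation}
We bound the numbers $\mu_s(\sigma)$ in pairs.

Let $s<k$, and let $\sigma'$ be obtained from $\sigma$ by exchanging $f_s$ and $f_{s+1}$.
This exchange reverses the sign of $\alpha_s$, and
$\nu_\sigma-\nu_{\sigma'}=(\delta_s-\delta_{s+1})(f_s-f_{s+1})$.
Hence (\ref{Eq:Monotone}) gives
\begin{equation}
\label{Eq:Swap}
\mu_s(\sigma)+\mu_s(\sigma')\ge0 .
\end{equation}

Now let $\sigma$ and $\sigma'$ differ only in their last vectors, which are $e_i$ and $-e_i$ respectively.
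Put $\nu^c=\sum_{s<k}\delta_sf_s+ce_i$, so that $\nu_\sigma=\nu^{\delta_k}$ and $\nu_{\sigma'}=\nu^{-\delta_k}$.
For $c\in\{1,\dots,h\}$ the vector $\nu^c$ is basic.
Indeed, since $0<c<\delta_k$, no regular inequality is violated, and the tight processes are the regular ones
$f_1+\dots+f_s$, $s<k$, together with the bulk process $(e_i,c)$.
The coordinate functional of the latter is $q\mapsto[q]_i$.
By Lemma \ref{Lemma:Face}, $F(\nu^c)$ has width at least $N-1$ along axis $i$.
By (\ref{Eq:Monotone}), $[q]_i\le[q']_i$ whenever $q\in F(\nu^c)$, $q'\in F(\nu^{c'})$ and $c<c'$.
Along axis $i$, these $h$ sets therefore lie one after another between $F(\nu_{\sigma'})$ and $F(\nu_\sigma)$. Thus
\begin{equation}
\label{Eq:Flip}
\mu_k(\sigma)+\mu_k(\sigma')=\min_{q\in F(\nu_\sigma)}[q]_i-\max_{q\in F(\nu_{\sigma'})}[q]_i\ \ge\ h(N-1).
\end{equation}

Finally, average (\ref{Eq:Frame}) over all frames.
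The vector $f_1$ is uniformly distributed on $\{\pm e_1,\dots,\pm e_k\}$, so the left side averages to $\frac1{2k}\sum_iS_i(Y)$.
By (\ref{Eq:Swap}) and (\ref{Eq:Flip}), the right side averages to at least $(k+h/2)(N-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
Take the network above with $\delta_s=h+k+1-s$.
For $i\le k$, exactly $2\cdot3^{k-1}$ regular columns and $h$ bulk columns have a nonzero $i^{th}$ entry,
which gives the stated $\Delta_i$ and $\beta_i$.
Put $\Lambda=k(2\Delta+2kN)$, and pass to an $M$-relaxation with $M>N(\Lambda+1)^k$.
It has $(3^k-1)+kh+2$ processes, and it satisfies (\ref{Eq:Strict}) by Lemma \ref{Lemma:Backlog}(c).

Let $X$ be a bounded invariant set of the relaxation.
If $S_i(X)>\Lambda$ for some $i\le k$, then (\ref{Eq:Lower}) is immediate.
Otherwise Lemma \ref{Lemma:Backlog}(b) provides a backlog set with $S_i(X)\ge S_i(Y)+\Delta$ for all $i\le k$.
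By Lemma \ref{Lemma:Cube}, the average of these widths is at least $\Delta+(2k+h)(N-1)$,
which equals the right hand side of (\ref{Eq:Lower}).
\end{proof}

\subsection{The Lower Bound in an Arbitrary Norm}

We now replace the frames by the facets of a simplicial polytope, weighted by volume.

\begin{lemma}
\label{Lemma:Simplicial}
Let $T\subset\R^k$ be a simplicial polytope with integer vertices $v_j$ and $0\in\inte T$.
Let $Y$ be a backlog set of the priced network with regular columns $(v_j,1)$ and no bulk columns.
If $\pi Y\subseteq a+\lambda T$ with $a\in\R^k$ and $\lambda\ge0$, then $\lambda\ge k(N-1)$.
\end{lemma}

\begin{proof}
Identify each facet $G$ with the set of indices of its $k$ vertices.
Define $\nu_G$ by $\nu_G\cdot v_j=1$ for $j\in G$.
Then $\nu_G\cdot v_j<1$ for $j\notin G$, so $\nu_G$ is basic.
Let $\alpha_{G,j}$, $j\in G$, be its coordinate functionals, viewed as vectors, and put
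\[
\mu_{G,j}=\min_{q\in F(\nu_G)}\alpha_{G,j}\cdot q,\qquad d_G=|\det(v_j:j\in G)| .
\]
Since $\sum_{j\in G}\alpha_{G,j}=\nu_G$, Lemma \ref{Lemma:Face} gives
\begin{equation}
\label{Eq:Facet}
\nu_G\cdot a+\lambda\ \ge\ \max_{q\in\pi Y}\nu_G\cdot q\ \ge\ k(N-1)+\sum_{j\in G}\mu_{G,j}.
\end{equation}

For $j\in G$, exactly one other facet $G'$ contains $G\setminus\{j\}$. Let $j'$ be its remaining vertex.
This pairs $(G,j)$ with $(G',j')$.
Evaluating on the vertices of $G$ shows that
\begin{equation}
\label{Eq:Wall}
\nu_G-\nu_{G'}=(1-\nu_{G'}\cdot v_j)\,\alpha_{G,j},
\end{equation}
and the scalar factor is positive.
The same holds with the roles exchanged, so $\alpha_{G',j'}$ is a negative multiple of $\alpha_{G,j}$.
By Cramer's rule, $d_G|\alpha_{G,j}\cdot q|$ and $d_{G'}|\alpha_{G',j'}\cdot q|$
both equal the absolute determinant of $q$ and the $k-1$ common vertices. Hence
\[
d_G\,\alpha_{G,j}+d_{G'}\,\alpha_{G',j'}=0 .
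\]
Together with (\ref{Eq:Monotone}) and (\ref{Eq:Wall}), this gives $d_G\mu_{G,j}+d_{G'}\mu_{G',j'}\ge0$.
Summing both relations over all pairs yields
\[
\sum_Gd_G\nu_G=0,\qquad\sum_Gd_G\sum_{j\in G}\mu_{G,j}\ge0 .
\]
Multiplying (\ref{Eq:Facet}) by $d_G$ and summing over $G$ now proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Norm}]
Part (a) follows from (\ref{Eq:Shape}) with $Z'=Z$, since $gK$ lies in the ball of radius $\beta$ about the origin.

For (b), let $E$ be the unit ball and $0<\theta<1$.
Approximate $(1-\theta/2)E$ by a polytope, perturb its vertices to rational points in general position,
and multiply by a common denominator $L$.
This gives a simplicial polytope $T$ with integer vertices and $(1-\theta)LE\subseteq T\subseteq LE$.
In the network of Lemma \ref{Lemma:Simplicial} we have $(1-\theta)LN\le\beta\le LN$, while $\rho$ does not depend on $N$.
Choose $\theta$, and then $N$, so that $(1-\theta)(1-1/N)k\ge k-\epsilon$ and $\rho\le\epsilon\beta$.

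Choose $\Lambda$ so that every subset of $\R^k$ of radius at most $k\beta$ has all coordinate widths at most $\Lambda$,
and pass to an $M$-relaxation with $M>N(\Lambda+1)^k$.
It has the same $\rho$ and $\beta$, and it satisfies (\ref{Eq:Strict}) by Lemma \ref{Lemma:Backlog}(c).
Let $X$ be a bounded invariant set. We may assume $\rad(\pi X)\le k\beta$.
Lemmas \ref{Lemma:Backlog}(b) and \ref{Lemma:Simplicial} then give
\[
\rad(\pi X)\ge\rad(\pi Y)\ge(1-\theta)L\,k(N-1)\ge(k-\epsilon)\beta . \qedhere
\]
\end{proof}

\section{Discussion}
\label{Sec:Discussion}

\subsection{Connections to Minkowski Sum Identities}

Let $V$ be the vertex set of a polytope $P\subset\R^n$.
Carath\'eodory's theorem gives $(n+1)P=nP+V$, and zonotopes satisfy $2P=P+V$ \cite[(1.1) and Corollary 1.3]{AFS}.
Our $P$ is a zonotope, so the second identity shows that $-(P+Z)$ is invariant under (\ref{Eq:Hull}).
Rounding each process separately and carrying its error forward improves the resulting width to $\Delta_i+g\sum_j|B_{ij}|$.
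For the network of Theorem \ref{Thm:Lower} with $h=0$, this is still $2\cdot3^{k-1}$ batches, against the optimal $2k$.
The reflection $2\gamma-u$ in Lemma \ref{Lemma:Upper} is the zonotope identity.
The lemma adds that $P$ can be truncated around $Z$, at a distance that depends only on the chosen nodes.

\subsection{Connections to Balancing Games}

The observation that a player on a supporting hyperplane is forced to stay on it comes from balancing games \cite{Barany,BL}.
There it shows that faces contain long segments, which is essentially the argument for (\ref{Eq:Flip}).
The coefficient $2k$ requires the $k$ simultaneous inequalities of Lemma \ref{Lemma:Face}.
These are a discrete form of the fact that the standard simplex has covering radius $k$ \cite{KL}.
The cancellation over adjacent facets in Lemma \ref{Lemma:Simplicial} is modeled on Minkowski's relation
and on the symmetry of mixed volumes \cite{Schneider}.
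The chains of tight bundles in Lemma \ref{Lemma:Cube} are a signed version of those in the greedy algorithm
for submodular functions \cite{Lovasz}.

\subsection{Connections to Rounding with Known Demand}

In the Euclidean norm, the linear growth in Theorem \ref{Thm:Norm} is caused by uncertainty.
The preprint \cite{OAI} states that every finite sequence in the Euclidean unit ball of $\R^d$ has a signing
with all prefix sums of norm at most $C\sqrt d$, for an absolute constant $C$.
None of our theorems uses this result, but it has the following consequence.

Take the network of Theorem \ref{Thm:Norm}(b) with $N$ a power of two,
and suppose that all orders over a finite horizon are known in advance.
Rescale the last coordinate so that every column has norm at most $2\beta/N$.
List the unit orders chronologically, sign them, double those signed $+$ and delete the others.
After $\log_2N$ rounds of this standard halving procedure \cite{LSV}, the surviving orders are full batches.
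The errors form a geometric series, so the inventories move by at most $O(\sqrt k)\beta$, whatever the horizon.
A causal controller that keeps the same network bounded needs radius $(k-\epsilon)\beta$.

\section{Illustrative Examples}
\label{Sec:Examples}

\subsection{A Small Discount}

Take the priced network of Lemma \ref{Lemma:Cube} with $h=0$ and $N\ge3^{k-1}$,
but first let all the $\delta_s$ equal one integer $\delta\ge k$.
Every column is then a sum of single item columns,
and a disturbance orders at most $3^{k-1}$ units of each of these $2k$ columns.
Keep a separate backlog in $\{0,\dots,N-1\}$ for each, launching a batch whenever the backlog plus the new orders reaches $N$.
This gives an invariant set with $S_i(X)\le\Delta+2(N-1)$ for all $i\le k$.

Now let $\delta_s=\delta+1-s$.
The first $k$ rows of $B$ and $D$ are unchanged,
and the entries of the last row change by a fraction less than $k/\delta$, which is as small as we please.
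By Lemmas \ref{Lemma:Backlog}(a) and \ref{Lemma:Cube}, every bounded invariant set
now has average width at least $\Delta+2k(N-1)$ at these nodes.
For large $N$, the discount multiplies the required storage by a factor approaching $k$ or more.

\subsection{A Three Node Network with No Small Invariant Hyperbox}

The polytope of Theorem \ref{Thm:Upper} cannot be replaced by a hyperbox,
even under the strict orthant condition of \cite[Theorem 2]{TB}.
For an integer $\kappa\ge1$ put $C=\kappa+2$ and $H=C(\kappa+1)$.
Let $\U=\{-\kappa-1,\dots,\kappa+1\}$, $\W=\{-1,1\}$, and
\[
B=\begin{bmatrix}H&0&0&0\\ C\kappa&-H&1&0\\ -C\kappa&H&0&1\end{bmatrix},\qquad
D=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Here $\beta_1=\beta_2=\beta_3=H$ and $\Delta_i\le2$.
The controls with $([u]_1,[u]_2)=\pm(\kappa+1,\kappa)$ and $[u]_3,[u]_4\in\{-1,1\}$
give the eight vectors $Bu=(\pm H(\kappa+1),\pm1,\pm1)$.
Hence the strict orthant condition and (\ref{Eq:Strict}) both hold.
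Theorem \ref{Thm:Upper} gives an invariant and attractive polytope with all three widths at most $6H+5$.

At the lowest corner of an invariant hyperbox, the control must satisfy $Bu-Dw\ge0$ for both values of $w$.
Put $t=\kappa[u]_1-(\kappa+1)[u]_2$.
The last two rows give $C|t|\le\kappa+1$, so $t=0$ and $\kappa+1$ divides $[u]_1$.
The first row gives $[u]_1>0$, so $[u]_1=\kappa+1$.
The first side of every invariant hyperbox is therefore at least $(\kappa+1)H$,
and its ratio to $6H+5$ is unbounded as $\kappa\to\infty$.

\section{Conclusions \& Future Work}
\label{Sec:Conclusions}

Under the hull condition, any $k$ nodes of a finite alphabet network can be operated with storage $2\Delta_i+2k\beta_i$
while the other inventories stay bounded.
Both coefficients are optimal already for networks with $k+1$ nodes, and the radius of $k$ batches is optimal in every norm.

Three questions remain open.
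The first is the exact value of $C_n\in[2n-2,2n]$.
The second is whether linear growth in $k$ can occur with polynomially many processes.
The third is the worst case storage, over invariant sets of all shapes, within the class of networks that satisfy the orthant condition.
Our lower bounds do not address that class.

\end{document}
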